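# Local Regulation of Dynamical Systems to Near-Optimal Solutions of Sparse Semidefinite Programs: Logarithmic Settling Time and a Matching Lower Bound for AC Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast $N$ networked nonlinear systems can be steered to the solution of a network-wide semidefinite program (SDP) when only neighbors communicate. Node degrees, local data, and optimal multipliers are assumed bounded independently of $N$. Costs are uniformly strongly convex, and each system follows slowly varying references with time constant $\tau$. A time-invariant randomized controller is constructed that attains any fixed mean-square accuracy, averaged over the nodes, within $O(\tau+\log N)$ sampling periods of start-up or of a load change. For fixed $\tau$, messages contain $O(\log^2N)$ numbers. On planar networks, both bounds are independent of $N$. The controller solves no SDP or eigenvalue problem, and needs no clique decomposition or network-wide aggregation. The order $\log N$ is shown to be optimal, even for AC optimal power flow with an exact SDP relaxation, a fully known network, and messages of unlimited size.

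## I. Introduction

This paper concerns the time needed to regulate networked dynamical systems to the solution of an SDP. Such regulators were proposed by Dall'Anese, Dhople, and Giannakis [1], with the aim of running network-wide optimization on the time scale of local control. In their scheme, a central unit solves an SDP in every sampling period. Convergence is asymptotic, and the proof presumes a bound on the closed-loop tracking error. This leaves open how close the two time scales can be in a large network. The difficulty is that positive semidefiniteness is a constraint on the whole network, which no neighborhood can verify.

Feedback controllers derived from optimality conditions [2], [3] now have an extensive theory [4], including stability conditions that do not involve time-scale separation [5]. Distributed SDP solvers typically handle semidefiniteness through a tree of cliques [6]–[8], so their subproblems grow with the treewidth. Sketched matrix multiplicative weights [9], [10] avoid cliques. At fixed accuracy, however, their direct implementation chains order $\log^2N$ sparse products and normalizes over the whole network. Clustering methods [11], [12] localize many graph problems, but they gather entire clusters at single processors, and on a general graph a cluster can contain most of the network. Local algorithms for a specific SDP on random graphs are analyzed in [13], where constant-radius algorithms are also shown to fail on planted instances.

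The present work determines the optimal dependence of the settling time on network size. For SDPs with bounded degrees, data, and multipliers, Theorem 1 bounds the expected error per node of a neighbor-to-neighbor controller at every sampling instant, under arbitrary bounded load variations. At fixed accuracy, the settling time is $O(\tau+\log N)$ in general and $O(\tau)$ on planar networks. The dependence on the accuracy is polynomial and is not claimed to be optimal.

The controller advances multipliers and matrix variables together, with one message exchange per period. It therefore generates ordered products of noncommuting matrices. With a single real gain, such products can miss an eigenvalue of the sum of the matrices [14]. The remedy is a bank of complex gains, an idea that comes from the multivariate Golden–Thompson inequality of Sutter, Berta, and Tomamichel [15]. Complex steps also appear in a recent analysis of online principal component analysis [16]. The contribution here is a finite, unnormalized, local realization that remains valid when the matrices are themselves produced by feedback.

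The motivating application is the control of inverters toward the solution of an AC optimal power flow (OPF) problem. Controllers for this task commonly target a linearized model [17] or a stationary point [4], whereas an exact SDP relaxation [18] identifies the global optimum. Theorem 2 exhibits OPF instances with exact relaxations on which every neighbor-to-neighbor controller needs order $\log N$ periods to respond to a load change.

## II. Problem Formulation

*Notation.* The symbols $(\cdot)^{\mathsf T}$, $(\cdot)^*$, and $(\cdot)^{\mathsf H}$ denote transposition, conjugation, and conjugate transposition, and $\mathrm j=\sqrt{-1}$. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $x_+=\max\{x,0\}$. One number $\Gamma\ge2$ bounds all local quantities. The letter $C$ denotes constants that depend only on $\Gamma$ and may change from line to line.

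Consider a graph on $\mathcal N=\{1,\dots,N\}$, and let $\mathcal N_i$ consist of node $i$ and its neighbors. Node $i$ hosts a system

$$\dot{\mathbf x}_i=\mathbf f_i(\mathbf x_i,\mathbf u_i),\qquad \mathbf y_i=\mathbf r_i(\mathbf x_i),\tag{1}$$

with a deterministic initial state. Its reference is held at $\mathbf u_i[k]\in\mathcal Y_i$ during $(t_{k-1},t_k]$, and $\mathbf y_i[k]:=\mathbf y_i(t_k)$. Only the following property of (1) is used.

**Assumption 1.** There is $\tau\ge1$ such that, for every reference sequence in $\mathcal Y_i$ whose increments have norm at most $\Delta$,

$$\|\mathbf y_i[k]-\mathbf u_i[k]\|\le\Gamma\,(e^{-k/\tau}+\tau\Delta),\qquad k\ge0.\tag{2}$$

This is the usual open-loop estimate for an exponentially stable system with a slowly varying input [19, Sec. 9.6]. It holds for the first-order inverter models in [1].

For a load vector $\mathbf d^\circ$, the desired operating point solves

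$$\begin{aligned}\mathrm{(P1)}\quad&\min_{\mathbf V\succeq\mathbf 0,\ \{\mathbf u_i\in\mathcal Y_i\}}\ c(\mathbf u):=\sum_ic_i(\mathbf u_i)\\ &\text{subject to}\ \ \mathbf e_i(\mathbf V,\mathbf u):=\mathbf h_i(\mathbf V)+\mathbf C_i\mathbf u_i+\mathbf d_i^\circ\in-\mathcal K_i,\quad i\in\mathcal N.\end{aligned}\tag{3}$$

Here $\mathbf V$ is an $N\times N$ Hermitian matrix, $\mathbf h_i$ is real-linear, and $\mathcal K_i$ is a closed convex cone. Each set $\mathcal Y_i$ is convex and compact. Each cost $c_i$ is continuous and $\mu$-strongly convex on $\mathcal Y_i$, where $\mu=0$ is allowed unless stated otherwise. The first factor of $\mathcal K_i$ is $\mathbb R_+$, and the corresponding constraint is $V_{ii}-1\le0$.

The actual loads $\mathbf d_i[k]$ form a deterministic sequence and may differ from $\mathbf d_i^\circ$.

**Assumption 2.** The quantities $|\mathcal N_i|$, $\|\mathbf C_i\|$, $\|\mathbf d_i^\circ\|$, and $\|\mathbf d_i[k]\|$ are at most $\Gamma$, and so are $\|\mathbf u_i\|$ and $|c_i(\mathbf u_i)|$ on $\mathcal Y_i$. Moreover, $\|\mathbf h_i(\mathbf V)\|\le\Gamma\sum_{l\in\mathcal N_i}|V_{il}|$.

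Define the Lagrangian

$$L(\mathbf V,\mathbf u,\boldsymbol\lambda):=c(\mathbf u)+\sum_i\boldsymbol\lambda_i^{\mathsf T}\mathbf e_i(\mathbf V,\mathbf u),$$

where $\mathbf V\succeq\mathbf 0$, $\mathbf u_i\in\mathcal Y_i$, and $\boldsymbol\lambda_i$ lies in the dual cone $\mathcal K_i^*$.

**Assumption 3.** The Lagrangian has a saddle point $(\mathbf V^{\rm opt},\mathbf u^{\rm opt},\boldsymbol\lambda^{\rm opt})$ with $\|\boldsymbol\lambda_i^{\rm opt}\|\le\Gamma-1$ for all $i$.

For a single network, this amounts to the existence of multipliers. For a family of networks, it requires that nodal prices stay bounded as $N$ grows. No rank or uniqueness condition is imposed on $\mathbf V^{\rm opt}$.

A controller is called *local* if, in each period, every node measures only its own output and load, exchanges one message with each neighbor, and updates its reference. Randomization is allowed, and arithmetic is exact. The objective is to find a local controller that makes $N^{-1}\mathbb E\|\mathbf y[k]-\mathbf u^{\rm opt}\|^2$ small as early as possible.

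## III. Feedback Controller Synthesis

### A. Preliminaries on the duality gap

Let $\mathcal L_i:=\{\boldsymbol\lambda_i\in\mathcal K_i^*:\|\boldsymbol\lambda_i\|\le\Gamma\}$ and $\mathcal L:=\prod_i\mathcal L_i$. Define the Hermitian matrix $\mathbf A(\boldsymbol\lambda)$ by

$$\operatorname{Tr}(\mathbf A(\boldsymbol\lambda)\mathbf V)=\sum_i\boldsymbol\lambda_i^{\mathsf T}\mathbf h_i(\mathbf V).$$

Its off-diagonal entries vanish outside the edges of the graph. For $\mathbf V\succeq\mathbf 0$, one has $|V_{il}|\le(V_{ii}+V_{ll})/2$. Assumption 2 therefore gives $\|\mathbf A(\boldsymbol\lambda)\|\le a:=\Gamma^3$ on $\mathcal L$.

With $c^{\rm opt}:=c(\mathbf u^{\rm opt})$, define the gap

$$G(\mathbf V,\mathbf u):=\max_{\boldsymbol\lambda\in\mathcal L}L(\mathbf V,\mathbf u,\boldsymbol\lambda)-c^{\rm opt}.$$

For $\mathbf V\succeq\mathbf 0$ and $\mathbf u_i\in\mathcal Y_i$, it satisfies

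$$\frac\mu2\|\mathbf u-\mathbf u^{\rm opt}\|^2+\sum_i\operatorname{dist}(\mathbf e_i,-\mathcal K_i)\le G,\tag{4a}$$

$$|c(\mathbf u)-c^{\rm opt}|\le\Gamma G,\qquad \operatorname{Tr}\mathbf V\le N+G.\tag{4b}$$

To see (4a), start from $L(\mathbf V,\mathbf u,\boldsymbol\lambda^{\rm opt})\ge c^{\rm opt}+\frac\mu2\|\mathbf u-\mathbf u^{\rm opt}\|^2$. Add to each $\boldsymbol\lambda_i^{\rm opt}$ a vector $\boldsymbol\nu_i\in\mathcal K_i^*$ of norm at most one. The maximum of $\boldsymbol\nu_i^{\mathsf T}\mathbf e_i$ is $\operatorname{dist}(\mathbf e_i,-\mathcal K_i)$.

For (4b), the choice $\boldsymbol\lambda=\mathbf 0$ gives $c(\mathbf u)-c^{\rm opt}\le G$. The saddle-point property gives $c(\mathbf u)-c^{\rm opt}\ge-\Gamma\sum_i\operatorname{dist}(\mathbf e_i,-\mathcal K_i)$. Finally, $V_{ii}-1\le\operatorname{dist}(\mathbf e_i,-\mathcal K_i)$.

Now let $\boldsymbol\lambda'\in\mathcal L$, and let $\hat{\mathbf u}$ minimize the Lagrangian in $\mathbf u$ at $\boldsymbol\lambda'$. Then $L(\mathbf V^{\rm opt},\hat{\mathbf u},\boldsymbol\lambda')\le L(\mathbf V^{\rm opt},\mathbf u^{\rm opt},\boldsymbol\lambda')\le c^{\rm opt}$. Hence, for all $\mathbf V$ and $\boldsymbol\lambda$,

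$$L(\mathbf V,\hat{\mathbf u},\boldsymbol\lambda)-c^{\rm opt}\le(\boldsymbol\lambda-\boldsymbol\lambda')^{\mathsf T}\mathbf e(\mathbf V,\hat{\mathbf u})+\operatorname{Tr}(\mathbf A(\boldsymbol\lambda')\mathbf V)-\operatorname{Tr}(\mathbf A(\boldsymbol\lambda')\mathbf V^{\rm opt}).\tag{5}$$

The controller is designed so that each term on the right has a small upper bound on average over time.

### B. Local controller with the dynamical systems in the loop

Fix an accuracy parameter $0<\epsilon\le1/4$. Let $b$ be an integer such that $\mathcal N$ can be partitioned into sets of size at most $b$, with at most $\epsilon N$ edges joining different sets. The choice $b=N$ is always possible. The partition is used only in the analysis.

Set $\kappa:=\log(8/\epsilon)$, and choose an integer $K$ with

$$K\ge\tau/\epsilon,\qquad K\ge\epsilon^{-3}\kappa\log(bK).\tag{6}$$

The remaining parameters are

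$$\beta:=\epsilon^2,\qquad\eta:=\beta/\kappa,\qquad M:=2\lceil2\beta K\rceil+1,\qquad\sigma:=\beta/\sqrt M,$$

$$z_m:=1+\mathrm j\kappa\cos(2\pi m/M),\qquad m=1,\dots,M.$$

These choices imply $K\ge200$, $M\le K$, and

$$\frac1K\le\beta,\qquad\eta\le\frac\epsilon4,\qquad\eta|z_m|\le2\beta,\qquad\frac{\beta^2}\eta\le\epsilon,\qquad\frac1{\eta}\le\frac{\epsilon K}{\log(bK)}.\tag{7}$$

For each gain $z_m$, the controller keeps a delay line of vectors $\mathbf w^{m,0},\dots,\mathbf w^{m,K}\in\mathbb C^N$. Node $i$ stores their $i$-th entries. The dither vectors $\boldsymbol\xi^{m,n}[k]$ have independent standard circular complex Gaussian entries.

Initialize $\mathbf w^{m,n}[0]=\sigma\boldsymbol\xi^{m,n}[0]$ and $s_i[-1]=1$, with arbitrary $\boldsymbol\lambda_i[0]\in\mathcal L_i$ and $\mathbf u_i[0]\in\mathcal Y_i$. Write $\mathbf A[k]:=\mathbf A(\boldsymbol\lambda[k])$ and $\mathbf w^{m,-1}:=\mathbf 0$. The updates at time $t_k$ are

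$$\hat{\mathbf V}[k]=\sum_{m=1}^M\mathbf w^{m,K}[k]\,(\mathbf w^{m,K}[k])^{\mathsf H},\tag{8a}$$

$$\hat{\mathbf u}_i[k]=\arg\min_{\mathbf u_i\in\mathcal Y_i}\ c_i(\mathbf u_i)+\boldsymbol\lambda_i^{\mathsf T}[k]\,\mathbf C_i\mathbf u_i,\tag{8b}$$

$$\mathbf g_i[k]=\mathbf h_i(\hat{\mathbf V}[k])+\mathbf C_i(\hat{\mathbf u}_i[k]-\mathbf u_i[k])+\big(\mathbf C_i\mathbf y_i[k]+\mathbf d_i[k]\big),\tag{8c}$$

$$s_i[k]=\big((1-1/K)^2s_i^2[k-1]+\|\mathbf g_i[k]\|^2\big)^{1/2},\tag{8d}$$

$$\boldsymbol\lambda_i[k+1]=\operatorname{proj}_{\mathcal L_i}\{\boldsymbol\lambda_i[k]+\mathbf g_i[k]/s_i[k]\},\tag{8e}$$

$$\mathbf u_i[k+1]=\mathbf u_i[k]+(\hat{\mathbf u}_i[k]-\mathbf u_i[k])/K,\tag{8f}$$

$$\mathbf w^{m,n}[k+1]=\Big(\mathbf I-\frac{\eta z_m}a\mathbf A[k]\Big)\mathbf w^{m,n-1}[k]+\sigma\boldsymbol\xi^{m,n}[k+1],\quad0\le n\le K.\tag{8g}$$

Ties in (8b) are broken by minimum norm. The associated matrix estimate is $\mathbf V[k+1]=\mathbf V[k]+(\hat{\mathbf V}[k]-\mathbf V[k])/K$, with $\mathbf V[0]=\mathbf 0$. At all times, $\mathbf V[k]\succeq\mathbf 0$ and $\mathbf u_i[k]\in\mathcal Y_i$.

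The controller is local and time-invariant. Node $i$ forms only the entries $\hat V_{il}$ with $l\in\mathcal N_i$. It sends neighbor $l$ its $M(K+1)$ delay-line entries and its own contribution to $A_{il}[k]$. The load enters only through the net measurement in the last term of (8c).

Informally, (8g) amplifies directions in which $\mathbf A[k]$ is negative, and the multipliers react until the growth stops. Three features make this mechanism work at full speed:

- The delay line exposes each dither sample to the multipliers only once, just before it is discarded.
- The complex gains detect negative directions even though $\mathbf A[k]$ changes in every period.
- The stepsize (8d), a discounted form of the adaptive rule in [20], copes with signal energy that concentrates at a few nodes.

### C. Convergence analysis

Three lemmas are presented next, one for each term in (5). Assumptions 1–3 and condition (6) are in force throughout. For $0\le r\le k$, define

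$$\boldsymbol\Phi_{k,r}(z):=\Big(\mathbf I-\frac{\eta z}a\mathbf A[k-1]\Big)\cdots\Big(\mathbf I-\frac{\eta z}a\mathbf A[r]\Big),\qquad\boldsymbol\Phi_{k,k}(z):=\mathbf I,$$

$$\boldsymbol\Sigma_m[k]:=\sigma^2\sum_{r=(k-K)_+}^k\boldsymbol\Phi_{k,r}(z_m)\boldsymbol\Phi_{k,r}(z_m)^{\mathsf H},\qquad\boldsymbol\Sigma[k]:=\sum_m\boldsymbol\Sigma_m[k].\tag{9}$$

These matrices are bounded by a deterministic constant, so all expectations below are finite. Also, $\boldsymbol\Sigma[k]\succeq\boldsymbol\Sigma[0]=\beta^2\mathbf I$.

Let $\mathcal F_k$ be the $\sigma$-field generated by the vectors $\boldsymbol\xi^{m,n}[r]$ with $r+K-n<k$. These are the samples that reach the end of a delay line before time $k$.

**Lemma 1.** *The matrices $\mathbf A[k]$ and $\boldsymbol\Sigma[k]$ are $\mathcal F_k$-measurable, and*

$$\mathbb E[\hat{\mathbf V}[k]\mid\mathcal F_k]=\boldsymbol\Sigma[k],\qquad\mathbb E[\hat V_{ii}^2[k]\mid\mathcal F_k]\le2\Sigma_{ii}^2[k].\tag{10}$$

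*Moreover, along every trajectory,*

$$\frac{2\eta}a\operatorname{Tr}(\mathbf A[k]\boldsymbol\Sigma[k])\le\operatorname{Tr}\boldsymbol\Sigma[k]-\operatorname{Tr}\boldsymbol\Sigma[k+1]+\beta^2(4\operatorname{Tr}\boldsymbol\Sigma[k]+N),\tag{11}$$

$$\sum_i(\Sigma_{ii}[k+1]-\Sigma_{ii}[k])_+\le5\beta\operatorname{Tr}\boldsymbol\Sigma[k]+\beta^2N.\tag{12}$$

*Proof.* Unrolling (8g) gives

$$\mathbf w^{m,K}[k]=\sigma\sum_{r=(k-K)_+}^k\boldsymbol\Phi_{k,r}(z_m)\,\boldsymbol\xi^{m,K-k+r}[r].$$

Suppose that the multipliers, references, and outputs up to time $k$, as well as $s_i[k-1]$, are $\mathcal F_k$-measurable. The display shows that $\hat{\mathbf V}[k]$ is $\mathcal F_{k+1}$-measurable. By (1) and (8), the hypothesis then holds at $k+1$, and it holds at $k=0$ by construction.

The dither samples in the display are independent of $\mathcal F_k$. Conditionally on $\mathcal F_k$, the vector $\mathbf w^{m,K}[k]$ is therefore circular Gaussian with covariance $\boldsymbol\Sigma_m[k]$. A circular Gaussian scalar satisfies $\mathbb E|w|^4=2(\mathbb E|w|^2)^2$. Together with Minkowski's inequality, this yields (10).

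Next, put $\mathbf E:=\eta z_m\mathbf A[k]/a$ and $\mathbf P:=\boldsymbol\Sigma_m[k]$, so that $\|\mathbf E\|\le2\beta$. Since the delay line can only drop a positive semidefinite term from (9),

$$\boldsymbol\Sigma_m[k+1]-\mathbf P\preceq(-\mathbf E\mathbf P-\mathbf P\mathbf E^{\mathsf H}+\mathbf E\mathbf P\mathbf E^{\mathsf H})+\sigma^2\mathbf I.$$

Taking traces, using $\Re z_m=1$, and summing over $m$ gives (11). The matrix in parentheses has trace norm at most $(4\beta+4\beta^2)\operatorname{Tr}\mathbf P\le5\beta\operatorname{Tr}\mathbf P$. The trace norm bounds the sum of the absolute diagonal entries, which gives (12). $\square$

The next lemma takes the place of the SDP solve. It shows that the multipliers are nearly dual feasible on average unless the signal energy is extremely large.

**Lemma 2.** *Let $\mathbf X\succeq\mathbf 0$ satisfy $\operatorname{Tr}\mathbf X\le1$ and $\|\mathbf X\|_F^2\le b/N$. Along every trajectory, for $0\le r<t\le r+K$,*

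$$-\sum_{k=r}^{t-1}\operatorname{Tr}(\mathbf A[k]\mathbf X)\le a\epsilon K\left(3+\frac{\log(1+\operatorname{Tr}\boldsymbol\Sigma[t]/N)}{\log K}\right).\tag{13}$$

*Proof.* Put $v:=\operatorname{Tr}\boldsymbol\Sigma[t]/N$, and consider the polynomial

$$p(z):=1-\operatorname{Tr}\mathbf X+\operatorname{Tr}(\mathbf X\boldsymbol\Phi_{t,r}(z)).$$

Then $p(0)=1$, and the left side of (13) equals $ap'(0)/\eta$. Furthermore, $|p(z)|\le\max\{1,\|\boldsymbol\Phi_{t,r}(z)\|\}$. For $z=x+\mathrm jy$, each factor of $\boldsymbol\Phi_{t,r}(z)$ is normal and has squared norm at most $1+2\eta|x|+\eta^2|z|^2$. Consequently,

$$\log|p(z)|\le\eta K\min\{|z|,\ |x|+\eta|z|^2/2\}.\tag{14}$$

*Step 1: from the gains to a segment.* Expand

$$p\big(1+\mathrm j\kappa(\zeta+\zeta^{-1})/2\big)=\sum_np_n\zeta^n.$$

For $|\zeta|=e^{\pm1}$, the argument of $p$ has modulus at most $1+\kappa\cosh1\le2\kappa$. By (14) and Cauchy's estimate, $|p_n|\le e^{2\beta K-|n|}$. With $n_0:=\lceil2\beta K\rceil$, this gives $\sum_{|n|>n_0}|p_n|\le2$.

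Apply the Cauchy–Schwarz inequality and the discrete Parseval identity to the remaining $M=2n_0+1$ coefficients, at the points $\zeta=e^{2\pi\mathrm jm/M}$. The result is

$$\sum_{|n|\le n_0}|p_n|\le\Big(\sum_m|p(z_m)|^2\Big)^{1/2}+2\sqrt M.$$

Now $|p(z_m)|\le1+\|\mathbf X\|_F\|\boldsymbol\Phi_{t,r}(z_m)\|_F$, and (9) gives $\sigma^2\sum_m\|\boldsymbol\Phi_{t,r}(z_m)\|_F^2\le Nv$. Using $M\le K$, $1/\beta\le K$, and $K\ge200$, it follows that

$$\max_{|y|\le\kappa}|p(1+\mathrm jy)|\le\sqrt M\Big(5+\frac{\sqrt{bv}}\beta\Big)\le R:=(bK)^2(1+v).\tag{15}$$

*Step 2: from the segment to the derivative.* Define

$$q(z):=p(z)\exp\big(\epsilon\eta K(1-\cos z)\big).$$

Then $q(0)=1$, $q'(0)=p'(0)$, and

$$\log|q(z)|=\log|p(z)|+\epsilon\eta K(1-\cos x\cosh y).$$

The entire function $q$ is bounded on the strip $0\le x\le1$, because $\cos x>1/2$ there. On the line $x=0$, one has $|q|\le1$ by (14), $\eta\le\epsilon$, and $\cosh y-1\ge y^2/2$.

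On the line $x=1$, (15) gives $\log|q|\le\log R+\epsilon\eta K$ for $|y|\le\kappa$. For $|y|>\kappa$, use $(1+y^2)/2\le\cosh y$, $\eta\le\epsilon/4$, and $\cosh y\ge4/\epsilon$ to obtain

$$\log|q(1+\mathrm jy)|\le\eta K\Big(1+\epsilon-\frac\epsilon4\cosh y\Big)\le\epsilon\eta K.$$

Hadamard's three-lines theorem now yields $\log|q(x)|\le x(\log R+\epsilon\eta K)$ for $0<x<1$. Dividing by $x$ and letting $x\downarrow0$ gives

$$p'(0)\le\epsilon\eta K+2\log(bK)+\log(1+v).$$

Multiplication by $a/\eta$ and the last inequality in (7) prove (13). $\square$

Fix a time $T\ge1$. For a sequence $x[k]$, write

$$\langle x\rangle:=\sum_{k=0}^{T-1}\pi_kx[k],\qquad\pi_k:=\frac1K\Big(1-\frac1K\Big)^{T-1-k},$$

and set $S:=\langle\operatorname{Tr}\boldsymbol\Sigma\rangle$. The weights satisfy $\pi_k-\pi_{k-1}=\pi_k/K$, $\sum_k\pi_k\le1$, and $\sum_k\pi_k^2\le1/K$. The residuals (8c) have no useful pointwise bound, but their effect can be charged to $S$.

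**Lemma 3.** *The multipliers satisfy*

$$\mathbb E\max_{\boldsymbol\lambda\in\mathcal L}\big\langle(\boldsymbol\lambda-\boldsymbol\lambda[k])^{\mathsf T}\mathbf g[k]\big\rangle\le C\epsilon(N+\mathbb ES).\tag{16}$$

*Proof.* Fix a node $i$. Put $\rho_k:=\pi_ks_i[k]$ and $D_k:=\|\boldsymbol\lambda_i[k]-\boldsymbol\lambda_i\|^2\le4\Gamma^2$. By (8d), $\rho_k^2=\rho_{k-1}^2+\|\pi_k\mathbf g_i[k]\|^2$, and $\rho_{-1}\le1/K$. Nonexpansiveness of the projection in (8e) gives

$$\pi_k(\boldsymbol\lambda_i-\boldsymbol\lambda_i[k])^{\mathsf T}\mathbf g_i[k]\le\frac{\rho_k}2(D_k-D_{k+1})+\frac{\rho_k^2-\rho_{k-1}^2}{2\rho_k}.$$

Since $\rho_k$ is nondecreasing, the sum over $k$ is at most $(2\Gamma^2+1)\rho_{T-1}$, for every $\boldsymbol\lambda_i\in\mathcal L_i$.

The increments in (8f) have norm at most $2\Gamma/K$. Thus (2) and (6) imply

$$\|\mathbf y_i[k]-\mathbf u_i[k]\|\le C(e^{-k/\tau}+\epsilon).\tag{17}$$

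In particular, $\|\mathbf g_i[k]\|\le C(1+\sum_{l\in\mathcal N_i}\hat V_{ll}[k])$. Summing over the nodes shows that the maximum in (16) is at most

$$\frac{CN}{\sqrt K}+C\sum_i\Big(\sum_kZ_{ik}\Big)^{1/2},\qquad Z_{ik}:=\pi_k^2\hat V_{ii}^2[k].\tag{18}$$

The samples in (18) are replaced by their conditional means through a standard argument (cf. [21]). Let $x_{ik}:=\pi_k\Sigma_{ii}[k]>0$ and $U_{ik}:=(\sum_{r=0}^kx_{ir}^2)^{1/2}$. The sequence $U_{ik}$ is increasing in $k$, and $U_{ik}$ is $\mathcal F_k$-measurable. By the arithmetic–geometric mean inequality,

$$2\Big(\sum_kZ_{ik}\Big)^{1/2}\le U_{i,T-1}+\sum_k\frac{Z_{ik}}{U_{ik}}.$$

Taking expectations, and using (10) and $\sum_kx_{ik}^2/U_{ik}\le2U_{i,T-1}$, yields $\mathbb E(\sum_kZ_{ik})^{1/2}\le\frac52\mathbb EU_{i,T-1}$.

It remains to bound $U_{i,T-1}$. The maximum of a sequence is at most its first term plus its upward increments. By (12), $\pi_{k+1}\le2\pi_k$, and $1/K\le\beta$,

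$$\sum_i\max_kx_{ik}\le\frac{\beta^2N}K+2\Big\langle\Big(5\beta+\frac1K\Big)\operatorname{Tr}\boldsymbol\Sigma+\beta^2N\Big\rangle\le12\beta(N+S).$$

Since $U_{i,T-1}^2\le(\max_kx_{ik})\sum_kx_{ik}$ and $\sum_{i,k}x_{ik}=S$, the Cauchy–Schwarz inequality gives

$$\sum_iU_{i,T-1}\le\sqrt{12\beta(N+S)S}\le4\epsilon(N+S).$$

Substitution into (18), with $K^{-1/2}\le\epsilon$, proves (16). $\square$

To state the main result, measure the recent deviation of the loads from $\mathbf d^\circ$ by

$$\delta[T]:=\Big\langle\frac1N\sum_i\|\mathbf d_i[k]-\mathbf d_i^\circ\|\Big\rangle.$$

**Theorem 1.** *There are constants $C$ and $\epsilon_0\in(0,1/4]$, depending only on $\Gamma$, with the following property. Let Assumptions 1–3 hold, let $0<\epsilon\le\epsilon_0$, and let $K$ satisfy (6). Put $\mathcal E[T]:=\epsilon+e^{-T/K}+\delta[T]$. Then the closed loop (1), (8) satisfies the following for every $T\ge1$:*

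*i) $\mathbb E\,|c(\mathbf u[T])-c^{\rm opt}|\le CN\mathcal E[T]$;*

*ii) $\mathbb E\sum_i\operatorname{dist}\big(\mathbf e_i(\mathbf V[T],\mathbf u[T]),-\mathcal K_i\big)\le CN\mathcal E[T]$;*

*iii) $\|\mathbf y_i[T]-\mathbf u_i[T]\|\le C(\epsilon+e^{-T/K})$ for every $i$; and*

*iv) if $\mu\ge1/\Gamma$, then $\mathbb E\,\|\mathbf y[T]-\mathbf u^{\rm opt}\|^2\le CN\mathcal E[T]$.*

*Proof.* The pair $(\mathbf V[T],\mathbf u[T])$ is a convex combination of the pairs $(\hat{\mathbf V}[k],\hat{\mathbf u}[k])$, with weights $\pi_k$, and of $(\mathbf 0,\mathbf u[0])$, with weight $(1-1/K)^T\le e^{-T/K}$. At the last pair, $L-c^{\rm opt}\le CN$ on $\mathcal L$. Furthermore,

$$\mathbf e_i(\hat{\mathbf V}[k],\hat{\mathbf u}[k])-\mathbf g_i[k]=\mathbf C_i(\mathbf u_i[k]-\mathbf y_i[k])+\mathbf d_i^\circ-\mathbf d_i[k],$$

and $\langle e^{-k/\tau}\rangle\le(1+\tau)/K\le2\epsilon$. Write $G_T:=G(\mathbf V[T],\mathbf u[T])$. Convexity, (5), and (17) give

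$$G_T\le\max_{\boldsymbol\lambda\in\mathcal L}\big\langle(\boldsymbol\lambda-\boldsymbol\lambda[k])^{\mathsf T}\mathbf g[k]\big\rangle+\langle\operatorname{Tr}(\mathbf A\hat{\mathbf V})\rangle-\langle\operatorname{Tr}(\mathbf A\mathbf V^{\rm opt})\rangle+CN\mathcal E[T].\tag{19}$$

The first term is bounded in expectation by Lemma 3.

By (10), the second term has the same expectation as $\langle\operatorname{Tr}(\mathbf A\boldsymbol\Sigma)\rangle$. Summation by parts gives $\langle\operatorname{Tr}\boldsymbol\Sigma[k]-\operatorname{Tr}\boldsymbol\Sigma[k+1]\rangle\le(\beta^2N+S)/K$. Thus (11) and (7) yield

$$\langle\operatorname{Tr}(\mathbf A\boldsymbol\Sigma)\rangle\le C\epsilon(N+S).\tag{20}$$

For the third term, take the partition that defines $b$, and let $N\mathbf X$ be the corresponding block-diagonal part of $\mathbf V^{\rm opt}$. All entries of $\mathbf V^{\rm opt}$ have modulus at most one, so $\mathbf X$ meets the hypotheses of Lemma 2. Since at most $\epsilon N$ edges are cut,

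$$|\operatorname{Tr}(\mathbf A[k](\mathbf V^{\rm opt}-N\mathbf X))|\le2a\epsilon N.\tag{21}$$

Split $\{0,\dots,T-1\}$ into windows $[(T_n-K)_+,T_n)$, where $T_n:=T-nK>0$ and $n\ge0$. The weights $\pi_k$ increase with $k$. On window $n$, they are therefore a nonnegative combination of indicators of intervals $[r,T_n)$, with total coefficient $\pi_{T_n-1}$. This coefficient satisfies $4^{-n}\le K\pi_{T_n-1}\le e^{-n}$. By (12),

$$\operatorname{Tr}\boldsymbol\Sigma[T_n]\le2\operatorname{Tr}\boldsymbol\Sigma[T_n-1]+N\le2\cdot4^nKS+N.$$

At $t=T_n$, the fraction in (13) is thus at most $n+2+S/N$. Applying Lemma 2 to each interval and using (21) gives

$$-\langle\operatorname{Tr}(\mathbf A\mathbf V^{\rm opt})\rangle\le2a\epsilon N+a\epsilon N\sum_{n\ge0}e^{-n}\Big(n+5+\frac SN\Big)\le C\epsilon(N+S).\tag{22}$$

Combining (16), (19), (20), and (22) yields

$$\mathbb EG_T\le C_1\epsilon\,\mathbb ES+CN\mathcal E[T],$$

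where $C_1$ depends only on $\Gamma$. On the other hand, (10) and (4b) give $\mathbb ES=\mathbb E\operatorname{Tr}\mathbf V[T]\le N+\mathbb EG_T$. With $\epsilon_0:=\min\{1/4,1/(2C_1)\}$, it follows that $\mathbb EG_T\le CN\mathcal E[T]$.

Statements *i)* and *ii)* now follow from (4). Statement *iii)* follows from (17), because $K\ge\tau$. Statement *iv)* follows from (4a) and *iii)*. $\square$

**Corollary 1.** *Under the hypotheses of Theorem 1, let $\mu\ge1/\Gamma$, and suppose that $\mathbf d[k]=\mathbf d^\circ$ for $k\ge k_0\ge0$. Then $N^{-1}\mathbb E\|\mathbf y[T]-\mathbf u^{\rm opt}\|^2\le C\epsilon$ for all $T\ge k_0+K\log(1/\epsilon)$. One may choose*

$$K\le C\Big(\frac\tau\epsilon+\frac1{\epsilon^3}\log\frac1\epsilon\,\log\frac N\epsilon\Big)\ \text{ on every graph},\qquad K\le C\Big(\frac\tau\epsilon+\frac1{\epsilon^3}\log^2\frac1\epsilon\Big)\ \text{ on planar graphs}.$$

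*Each message contains $O(\epsilon^2K^2)$ numbers.*

*Proof.* The load hypothesis gives $\delta[T]\le2\Gamma e^{-(T-k_0)/K}$, so the error bound follows from Theorem 1. The first choice of $K$ solves (6) with $b=N$.

By [22], removing $O(N/\sqrt b)$ suitable vertices from a planar graph leaves components of size at most $b$. Treating the removed vertices as singletons gives a partition that cuts $O(\Gamma N/\sqrt b)$ edges. Hence $b=O(\Gamma^2/\epsilon^2)$ is possible, which gives the second choice. $\square$

*Remark 1 (drifting loads).* Suppose that $N^{-1}\sum_i\|\mathbf d_i[k+1]-\mathbf d_i[k]\|\le\Delta$ for all $k$, and that Assumption 3 holds for $\mathbf d^\circ=\mathbf d[T]$. Then $\delta[T]\le K\Delta$. Theorem 1 thus gives a tracking bound without any regularity of the optimal trajectory.

*Remark 2 (error measure).* The average over nodes cannot be replaced by a maximum. On a path, the constraints $V_{ii}=\Re V_{il}$ for all neighbors $l$ force a common diagonal value $x$. Add the constraints $u_1=d-x$ and $u_N=x$, with costs $u_1^2/2$ and $u_N^2/2$ and a load $d\in[0,2]$ at node 1. Multipliers of magnitude at most $d/2$ certify that $u_N^{\rm opt}=d/2$. Yet node $N$ cannot learn $d$ in fewer than $N-1$ periods.

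## IV. Application to AC Optimal Power Flow

Consider an AC network with admittance matrix $\mathbf Y$ and voltage phasors $\mathbf v$, scaled so that the upper voltage limit is one. With $\mathbf V=\mathbf v\mathbf v^{\mathsf H}$, the complex power injected at bus $i$ is $S_i(\mathbf V)=\sum_{l\in\mathcal N_i}Y_{il}^*V_{il}$.

Let $\mathbf u_i=[P_i,Q_i]^{\mathsf T}$ be the inverter setpoint and $\mathcal Y_i$ its operating region, with $\mathcal Y_i=\{\mathbf 0\}$ at buses without an inverter. Let $P_{\ell,i}+\mathrm jQ_{\ell,i}$ be the demand. The SDP relaxation of OPF [18] is (P1) with $\mathcal K_i=\mathbb R_+^2\times\{0\}^2$ and

$$\mathbf e_i=\big[V_{ii}-1,\ \ V_{\min}^2-V_{ii},\ \ \Re S_i(\mathbf V)-P_i+P_{\ell,i},\ \ \Im S_i(\mathbf V)-Q_i+Q_{\ell,i}\big]^{\mathsf T}.$$

Limits on apparent line flows add second-order cone factors to $\mathcal K_i$. A balance row is omitted wherever the corresponding supply is free and unrestricted.

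The substation of [1] is represented by an equality row fixing its voltage, and by a scalar variable $u=y$ for its active power. This variable ranges over a bounded interval and carries the quadratic supply cost.

### A. Dynamic controller

Here (1) describes the power loop of an inverter, and the measurement in (8c) is the net injection at its bus. The relaxation is called *exact* if it has a solution of rank one. In that case, with strongly convex costs, $\mathbf u^{\rm opt}$ is the globally optimal AC dispatch.

Under the hypotheses of Corollary 1, the inverters reach this dispatch to any fixed mean-square accuracy per bus in $O(\tau+\log N)$ periods. On radial and planar meshed networks, they do so in $O(\tau)$ periods, regardless of size or treewidth. If the relaxation is inexact, the same bounds hold for the relaxed dispatch. As in [1], the regulated quantities are the injections. No claim is made about the physical voltages or about the rank of $\mathbf V[T]$.

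### B. A matching lower bound

The next result allows each bus to know the entire network in advance. Computation and messages may be unlimited, and random numbers may be shared. Only the loads at other buses are unknown. The proof uses the indistinguishability of tree-like neighborhoods, as in [13], [23], with instances chosen so that the relaxation remains exact.

**Theorem 2.** *For infinitely many $N$, there exist an $N$-bus AC network, with phase shifters and $V_{\min}=0$, and a finite family $\mathcal D$ of load vectors, such that the following hold.*

*i) For every $\mathbf d^\circ\in\mathcal D$, Assumptions 2 and 3 hold with $\Gamma=200$, the costs have $\mu=1$, and the relaxation is exact.*

*ii) Let the demands be zero before time $k_0$ and be given by $\mathbf d^\circ$ from then on. For any systems (1), any local controller, and any integer $0\le T<\frac23\log_5(N/97)-2$, some $\mathbf d^\circ\in\mathcal D$ gives*

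$$N^{-1}\,\mathbb E\|\mathbf y[k_0+T]-\mathbf u^{\rm opt}\|^2\ge10^{-7}.$$

*Proof.* By [24], for infinitely many $n$ there is a connected 6-regular graph $\mathcal H$ on $n$ vertices, with girth at least $\frac23\log_5n$ and second-largest adjacency eigenvalue at most $2\sqrt5$. Orient its edges along an Euler tour, and let $\mathbf R$ be the directed adjacency matrix. All row and column sums of $\mathbf R$ equal 3, so $\|\mathbf R\|\le3$.

For $0\le\phi\le\pi/16$, the Hermitian matrix

$$e^{\mathrm j\phi}\mathbf R+e^{-\mathrm j\phi}\mathbf R^{\mathsf T}=\cos\phi\,(\mathbf R+\mathbf R^{\mathsf T})+\mathrm j\sin\phi\,(\mathbf R-\mathbf R^{\mathsf T})$$

has the all-ones eigenvector, with eigenvalue $6\cos\phi$. Its other eigenvalues are at most $2\sqrt5\cos\phi+6\sin\phi<6\cos\phi$. Therefore,

$$\sum_{i\to l}|\alpha_i+e^{\mathrm j\phi}\alpha_l|^2\le6(1+\cos\phi)\|\boldsymbol\alpha\|^2\qquad\text{for all }\boldsymbol\alpha\in\mathbb C^n,\tag{23}$$

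with equality for constant $\boldsymbol\alpha$.

*The network.* Each vertex of $\mathcal H$ is a source bus with free supply, whose only constraint is $V_{ii}\le1$. Put $\omega:=e^{2\pi\mathrm j/32}$. For each edge $i\to l$ and each $t\in\mathbb Z_{32}$, add a load bus $o=(i,l,t)$. Connect it to $i$ by a unit conductance, and to $l$ by a unit conductance with an ideal phase shifter, so that its injected current is $2v_o-v_i-\omega^tv_l$.

Bus $o$ has an inverter with complex output $u_o$ in the unit disc and cost $|u_o|^2/2$. There are $N=97n$ buses, and the maximum degree is 192.

*The loads.* Given $\mathbf x\in\mathbb Z_{32}^n$ and $\chi\in\{0,1\}$, place a unit active load at $(i,l,t)$ when $t=x_i-x_l+\chi$, and no load otherwise. These vectors form $\mathcal D$. Write $\phi:=\chi\pi/16$.

*i)* Set $v_i:=\omega^{x_i}$ at the source buses. At an unloaded bus, set $v_o:=(v_i+\omega^tv_l)/2$ and $u_o:=0$. At a loaded bus, set $v_o:=(v_i+\omega^tv_l)/4$. Its injection is then $-(1+\cos\phi)/4$, so power balance holds with

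$$u_o=P_\chi:=(3-\cos\phi)/4.$$

This operating point is feasible.

Assign the multiplier $P_\chi$ to the active-power balance at each loaded bus. Assign $\nu:=\frac34P_\chi(1+\cos\phi)$ to the voltage limit at each source bus, and zero to all other constraints. For $\mathbf w\in\mathbb C^N$, completing squares gives

$$\mathbf w^{\mathsf H}\mathbf A(\boldsymbol\lambda)\mathbf w=P_\chi\sum_{o\ \rm loaded}\Big(2\Big|w_o-\frac{w_i+\omega^tw_l}4\Big|^2-\frac{|w_i+\omega^tw_l|^2}8\Big)+\nu\sum_{i\in\mathcal H}|w_i|^2.$$

Substitute $w_i=\omega^{x_i}\alpha_i$. By (23), the form is nonnegative, and it vanishes at $\mathbf w=\mathbf v$. The chosen outputs minimize the Lagrangian in $\mathbf u$, and complementary slackness holds. Hence $(\mathbf v\mathbf v^{\mathsf H},\mathbf u,\boldsymbol\lambda)$ is a saddle point with a rank-one matrix. All the bounds required with $\Gamma=200$ are immediate.

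*ii)* Draw $\mathbf x$ and $\chi$ uniformly, independently of each other and of the controller's randomness. The output of $o=(i,l,t)$ at time $k_0+T$ depends only on loads within distance $T$ of $o$. These loads belong to edges of $\mathcal H$ with an endpoint within distance $\lfloor T/2\rfloor$ of $i$ in $\mathcal H$. Since the girth exceeds $T+2$, those edges form a tree.

Along a tree, the edge differences of $\mathbf x$ are independent and uniform on $\mathbb Z_{32}$. Adding $\chi$ to each of them leaves their joint law unchanged. The joint law of $y_o[k_0+T]$ and the load at $o$ is therefore the same for both values of $\chi$.

Bus $o$ is loaded with probability $1/32$, and its optimal output is then $P_\chi$. For every $y\in\mathbb C$,

$$\tfrac12|y-P_0|^2+\tfrac12|y-P_1|^2\ge\tfrac14(P_1-P_0)^2.$$

Summing over the $96n$ load buses and dividing by $N$ bounds the expected error per bus from below by

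$$\frac3{388}\Big(\frac{1-\cos(\pi/16)}4\Big)^2>10^{-7}.$$

Some choice of $(\mathbf x,\chi)$ attains at least this average. $\square$

Fix $\tau$, $\Gamma\ge200$, and a target accuracy below $10^{-7}$. Corollary 1 and Theorem 2 together show that $\log N$ is the exact order of growth of the worst-case settling time. The hard networks are built from expanders and are not meant to resemble distribution feeders. By Corollary 1, no planar family with uniformly bounded data and multipliers could replace them.

## V. Concluding Remarks and Future Work

This paper determined how the time needed for local regulation to an SDP solution scales with network size. For bounded degrees, data, and multipliers, strongly convex costs, and a fixed mean-square accuracy per node, $O(\tau+\log N)$ periods suffice. The logarithm is unavoidable even for exact relaxations of AC OPF, and it disappears on planar networks.

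The parameter choices were made for the proofs and are likely to be conservative in practice. Open questions include the optimal dependence on $\epsilon$, whether messages of size independent of $N$ can achieve logarithmic time on all bounded-degree graphs, and whether voltage measurements, which lie outside the present information pattern, can circumvent Theorem 2.
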